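# Dithered FireFlow: Resolution-Free Inversion of Rectified Flow at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

FireFlow inverts a rectified flow with one model evaluation per step by reusing the previous velocity, and it uses the same number of steps at different image resolutions. Its second-order guarantee, however, has a constant that depends on derivatives of the velocity. We ask what velocity reuse can guarantee when the constant may depend on neither the resolution nor the data. The answer is first order.

We modify FireFlow by adding a small random dither to each query. For the exact velocity of any data distribution with bounded per-pixel scale, $N$ steps then recover the latent of a random image with per-pixel error $O(\log^3(N/\delta)/N)$, where $\delta$ is the starting noise level. No smoothness is assumed. Conversely, every adaptive randomized algorithm has error $\Omega(1/N)$ on some distribution, even if the model's answers are superpolynomially accurate.

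## 1 Introduction

Inversion maps an image to the noise from which a generative flow would produce it, and is the first stage of many editing methods. FireFlow (Deng et al., 2024) makes this stage cheap. It predicts each midpoint from a cached velocity, on the grounds that the velocity of a well-trained rectified flow (ReFlow) is nearly constant. The same eight steps are used at $512^2$ and $1024^2$ pixels.

The accompanying theory does not explain why the step count should be independent of resolution. It proves a reuse error of $O(\Delta t)$ and a global error of $O(\Delta t^2)$ by Taylor expansion. Even for a perfectly trained model, the Jacobian in these expansions can be as large as the dimension $d$.

This suggests a question: **what is the order of velocity reuse if the error per pixel must be bounded uniformly over all resolutions and data distributions?**

We determine the best possible order, and attain it with one evaluation per step and one cached vector. There are three steps.

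1. A local form of the constant-velocity premise holds for every data distribution.
2. Adding noise of a suitably random size to a query makes the exact velocity behave, relative to a typical trajectory, like a field with bounded stiffness. This gives the upper bound.
3. No algorithm has a better order. Also, no algorithm can match this order on arbitrary inputs, so typicality is essential.

**Table 1.** Per-pixel inversion error with about $N$ evaluations. The lower bounds allow noise of size $e^{-d^{1/6}}$ in the answers.

| Method | Input | Error | Constant depends on |
|---|---|---|---|
| FireFlow (Deng et al.) | any | $O(N^{-2})$ | derivatives of $v$ |
| Dithered FireFlow (Corollary 4.3) | random image | $O(\log^3(N/\delta)/N)$ | nothing |
| Every algorithm (Theorem 5.1) | random image | $\Omega(1/N)$ | nothing |
| Every algorithm (Proposition 5.2) | worst case | $\Omega(1/\sqrt N)$ | nothing |

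## 2 Preliminaries and related works

### 2.1 Rectified Flow

Let $X_0\sim\mu$ be an image in $\mathbb R^d$, let $X_1\sim\mathcal N(0,I_d)$ be independent of it, and put $X_t=(1-t)X_0+tX_1$. We assume that $\mu$ has bounded support, but its radius enters none of our bounds. The perfectly trained velocity (Liu et al., 2023) is
$$v(x,t)=\mathbb E[X_1-X_0\mid X_t=x].$$
The corresponding noise prediction is $\varepsilon=x+(1-t)v$, and the denoiser is $m=x-tv$.

**Inversion** starts from the slightly noised image $Z_\delta=X_\delta$ and solves $\dot Z_t=v(Z_t,t)$ to obtain the latent $Z_1$. Each $Z_t$ has the law of $X_t$.

Errors are measured per pixel. For random vectors, write
$$\langle U,V\rangle=\tfrac1d\,\mathbb E[U\cdot V],\qquad \|U\|^2=\langle U,U\rangle,$$
and let $|\cdot|$ be the Euclidean norm. The letters $c,C$ denote absolute constants.

**Heat coordinates.** Put $\tau=\log\frac t{1-t}$ and $s=e^{2\tau}$. Let $p_s=\mu*\mathcal N(0,sI_d)$, $f_s=\log p_s$, $w_s=Z_t/(1-t)$ and $g_s=\nabla f_s(w_s)$. Then $w_s\sim p_s$, and
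$$\varepsilon(x,t)=-\sqrt s\,\nabla f_s\big(\tfrac{x}{1-t}\big),\quad w_s'=-\tfrac12g_s,\quad \partial_sf=\tfrac12(\Delta f+|\nabla f|^2),\quad \nabla^2f_s\succeq-\tfrac1sI_d. \tag{1}$$
The last relation says that the posterior covariance is positive semidefinite.

The entropy $H(s)=-\mathbb Ef_s(w_s)/d$ and the Fisher information $I(s)=\|g_s\|^2$ satisfy three standard facts: $H'=I/2$, $I$ is nonincreasing, and $I(s)\le1/s$.

### 2.2 Inversion

RF-Solver (Wang et al., 2024) and FireFlow improve on DDIM inversion (Song et al., 2021) by reducing the local truncation error. Reversible and nearly reversible solvers target the round trip (Blasingame & Liu, 2025; Barancikova et al., 2026). Their convergence orders concern a fixed smooth field.

The closest distribution-free result we know is by Verbii (2026). It uses the last relation in (1) to show that one implicit inversion step is a strongly convex problem. Its convergence rates for solving that problem also need an upper bound on the posterior covariance. We assume no such bound.

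### 2.3 Query complexity and convex flows

For sampling in total variation, $\tilde\Theta(\sqrt d)$ queries to approximate scores are necessary and sufficient (Xun & Price, 2026; Chen et al., 2026). Other guarantees replace the dimension by the radius of the support (Gatmiry et al., 2026), which is of order $\sqrt d$ for images, or impose structure on the data (Stéphanovitch, 2026).

For nonsmooth convex gradient flows, *implicit* Euler has order one (Rulla, 1996; Nochetto et al., 2000). Methods that only query gradients face the barrier of Nemirovski & Yudin (1983), which Proposition 5.2 transfers to ReFlow.

Our solver borrows random query times from the randomized midpoint method (Shen & Lee, 2019). It borrows Gaussian perturbations from randomized smoothing (Duchi et al., 2012), whose usual smoothness bounds depend on the dimension. Our lower bound uses a random tree of the kind introduced by Derrida (1985). Decoding thresholds of random codes were used for diffusion lower bounds by Xun & Price.

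## 3 Motivation

With independent noise, $v(X_t,t)$ is generally far from $X_1-X_0$. Velocity reuse needs less than this: the velocity should change little over one step of an ODE trajectory. That weaker premise always holds on average.

**Connection to Fisher Information:** Put $J(s)=I(s)+1/s$. For $0<\gamma\le1/2$, define
$$\omega_\gamma(\tau)=s\,\big[J(se^{-\gamma})-J(se^{\gamma})\big],\qquad s=e^{2\tau}.$$

**Proposition 3.1.** *We have $\omega_\gamma\ge2\gamma$, and the integral of $\omega_\gamma$ over any interval of length $M$ is at most $5\gamma(M+1)$. If $\tau(t')$ and $\tau(t'')$ are within $\gamma/10$ of $\tau(t)$, then*
$$(1-t)^2\,\|\dot Z_{t'}-\dot Z_{t''}\|^2\le C\,\omega_\gamma(\tau(t)).$$

**Implication.** Over a step of length $h$ in $\tau$, the normalized velocity changes by $O(\sqrt h)$ per pixel, in root mean square over time. Along the reverse SDE, bounds of this kind follow from a martingale property of the score (Benton et al., 2024). The ODE has no such martingale, and the proof uses convexity and entropy instead. All proofs are in Appendix B.

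## 4 Method

**Challenges with Computed Trajectories:** Proposition 3.1 concerns the exact trajectory. A solver queries points whose distance from it is a small multiple of $\sqrt d$. Such points can be exponentially unlikely under $p_s$, so estimates in $L^2(p_s)$ do not control the velocity there. We need an inequality that tolerates an arbitrary displacement from a typical point.

**A Dithered Query:** Given $\lambda>0$, put $R=\lambda\big(1+\log(1+\lambda^{-2})\big)$. Draw $\xi\sim\mathcal N(0,I_d)$ and, independently, $r\in[\lambda,R]$ with density $\rho(r)=\lambda e^{r/\lambda-1}$. Define
$$\tilde\varepsilon(y,t)=-\sqrt s\,\nabla f_{s(1-r)}\Big(\frac{y+t\sqrt r\,\xi}{1-t}\Big),\qquad \tilde v(y,t)=\frac{\tilde\varepsilon(y,t)-y}{1-t}. \tag{2}$$
Thus we add a little noise and report a slightly *lower* noise level to the model. By (1), this costs one evaluation of $v$; see Appendix A.

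**Proposition 4.1.** *Suppose $R\le1/10$. Let $Y$ be any square-integrable random vector, possibly depending on $Z$, and draw $(r,\xi)$ independently of $(Y,Z)$. Put $a=(Y-Z_t)/t$ and $u=\tilde\varepsilon(Y,t)-\varepsilon(Z_t,t)$. Then*
$$\langle u,a\rangle+\frac\lambda2\|u\|^2\le(1+3R)(\|a\|+2R)^2+3R\,\omega_{5R}(\tau(t)).$$

Without dither, (1) gives $\langle u,a\rangle\le\|a\|^2$. The gain is the term $\frac\lambda2\|u\|^2$, which ordinarily requires a Lipschitz constant of order $1/\lambda$. It absorbs the errors caused by an explicit step and by a stale velocity.

**The Solver:** Choose $0<t_0<\dots<t_N<1$ equally spaced in $\tau$, with total length $M=\tau(t_N)-\tau(t_0)$ and spacing $h=M/N$. Start from $x_0=Z_{t_0}$ and $V_{-1}=v(x_0,t_0)$. At step $n$, draw $T_n$ uniformly from $[t_n,t_{n+1}]$, draw a fresh dither, and set
$$y_n=x_n+(T_n-t_n)V_{n-1},\qquad V_n=\tilde v(y_n,T_n),\qquad x_{n+1}=x_n+(t_{n+1}-t_n)V_n. \tag{3}$$
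Taking $T_n$ to be the midpoint and $r=0$ recovers FireFlow. Both solvers use $N+1$ evaluations.

We call the model *$\eta$-accurate* if, at each query $(x',t')$ actually made, the error $\zeta$ in the returned velocity satisfies $\|(1-t')\zeta\|\le\eta$.

**Theorem 4.2.** *There are absolute constants $K,C$ with the following property. Let $M\ge1$, $N\ge2$, $N\ge CM^2\log N$ and $\lambda=Kh$. For every $d$, every $\mu$ and every $\eta$-accurate model,*
$$\max_{n\le N}\frac{\|x_n-Z_{t_n}\|}{t_n}\le C\Big(\frac{M^2\log N}{N}+M\eta\Big).$$
*If $\eta=0$, the cached velocities also satisfy*
$$\frac1N\sum_{n<N}(1-t_n)^2\,\|V_{n-1}-\dot Z_{t_n}\|^2\le C\,\frac{M^2\log^2N}{N}.$$

The second bound is a resolution-free counterpart of FireFlow's estimate for the reuse error.

Now take $t_0=\delta\le1/2$ and $t_N=1-1/N$. Then $M\le\log(N/\delta)$, and $\|Z_1-Z_{t_N}\|\le\|X_1-X_0\|/N$. This gives the following.

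**Corollary 4.3.** *If $\|X_0\|\le3$ and $N\ge C\log^3(N/\delta)$, then*
$$\|x_N-Z_1\|\le C\,\frac{\log^3(N/\delta)}N+C\eta\log(N/\delta).$$

## 5 Optimality

### 5.1 Query Model

An algorithm receives $Z_\delta$, makes $N$ adaptive queries $(x,t)\in\mathbb R^d\times(0,1]$, and outputs an estimate $\hat Z$. It may use randomness and unlimited computation and memory.

Each answer is the exact denoiser $m(x,t)$ plus fresh $\mathcal N(0,\nu^2I_d)$ noise, with $\nu=e^{-d^{1/6}}$. This models finite precision. Solver (3) only queries times above $\delta/2$, so Corollary 4.3 applies with $\eta=2\nu/\delta$.

### 5.2 Random Images

**Theorem 5.1.** *Fix $N\ge1$ and $\delta\in(0,1/2]$, and let $d$ be sufficiently large. For every algorithm there is a finitely supported $\mu$ in the ball of radius $3\sqrt d$ such that, on input $Z_\delta=X_\delta$,*
$$\Pr\Big[|\hat Z-Z_1|\ge\frac{\sqrt d}{500N}\Big]\ge\frac12.$$

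Hence the minimax per-pixel error in high dimension is $1/N$, up to logarithmic factors.

For FireFlow itself, on any fixed grid in $[\delta,1]$, the noise can be removed. On these instances $v$ is $O_\delta(d)$-Lipschitz, so the noise moves its output by $d^{O(N)}\nu=o(1)$. Its second-order bound therefore cannot hold with a resolution-free constant, even for the exact model.

### 5.3 Arbitrary Inputs

**Proposition 5.2.** *Fix $N$ and let $d$ be sufficiently large. For every algorithm there is a finitely supported $\mu$ in the ball of radius $3\sqrt d$ such that, on the fixed input $Z_{1/2}=0$, we have $|\hat Z-Z_1|\ge\frac13\sqrt{d/N}$ with probability at least $1/2$.*

The rate in Theorem 4.2 is therefore not a consequence of convexity alone. It uses the fact that the input is drawn from the distribution that defines the flow.

## 6 Conclusion

The resolution-free order of ReFlow inversion is one. Exact trajectories have locally almost constant velocity for every data distribution, and dithering makes that property usable at computed points. One cached vector and one evaluation per step then match every possible solver, up to logarithmic factors. Appendix C states the limits of these results.

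## A The Pseudo-code for Inversion

```python
V = model(x, t[0])
for n in range(N):
    T = uniform(t[n], t[n+1])
    y = x + (T - t[n]) * V                  # reuse the cache
    r = lam * (1 + log(1 + uniform(0, 1) / lam**2))
    q = 1 - T + T * sqrt(1 - r)
    xq = (y + T * sqrt(r) * randn_like(y)) / q
    tq = T * sqrt(1 - r) / q
    eps = (xq + (1 - tq) * model(xq, tq)) / sqrt(1 - r)
    V = (eps - y) / (1 - T)                 # refresh the cache
    x = x + (t[n+1] - t[n]) * V
return x
```

## B Technical Proofs

Bounded support makes $\nabla f_s$ globally Lipschitz, locally uniformly in $s>0$. This justifies the differentiations and martingale identities below.

### B.1 Proof of Proposition 3.1

The term $1/s$ in $J$ gives $\omega_\gamma\ge e^\gamma-e^{-\gamma}\ge2\gamma$. With $j(\tau)=sJ(s)\in[1,2]$,
$$\omega_\gamma(\tau)=(e^\gamma-e^{-\gamma})\,j(\tau-\tfrac\gamma2)+e^{-\gamma}\big[j(\tau-\tfrac\gamma2)-j(\tau+\tfrac\gamma2)\big].$$
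The first term is at most $5\gamma$. The integral of the second telescopes to at most $\gamma$.

Let $a<b\le2a$ and $\ell=b-a$. Write $\bar g_{ab}$ and $\bar I$ for the averages of $g_s$ and $I(s)$ over $[a,b]$. Then $w_b-w_a=-\frac\ell2\bar g_{ab}$ and $\|\bar g_{ab}\|^2\le\bar I\le1/a$. Since $\mathrm{KL}(p_b\|p_a)\ge0$,
$$\mathbb Ef_a(w_b)/d\le-H(b)=-H(a)-\tfrac\ell2\bar I. \tag{4}$$
By the Hessian bound in (1), the left side is at least
$$-H(a)-\tfrac\ell2\langle g_a,\bar g_{ab}\rangle-\tfrac{\ell^2}{8a}\|\bar g_{ab}\|^2.$$
Hence $\langle g_a,\bar g_{ab}\rangle\ge\bar I-\ell/(4a^2)$, and
$$\|g_a-\bar g_{ab}\|^2\le I(a)-\bar I+\frac{\ell}{2a^2}\le J(a)-J(b). \tag{5}$$

Now let $a<b$ lie in $[se^{-\gamma/5},se^{\gamma/5}]$, and put $b'=2b-a$. Then $b'\le se^{3\gamma/5}\le2a$. Because $\bar g_{bb'}=2\bar g_{ab'}-\bar g_{ab}$,
$$g_a-g_b=2(g_a-\bar g_{ab'})-(g_a-\bar g_{ab})-(g_b-\bar g_{bb'}).$$
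Applying (5) three times gives $s\|g_a-g_b\|^2\le16\,\omega_\gamma(\tau)$.

Put $\varepsilon_t=\varepsilon(Z_t,t)=-\sqrt s\,g_s$. Since $\|g_a\|\le a^{-1/2}$ and $\gamma^2\le\omega_\gamma$, we obtain $\|\varepsilon_{t'}-\varepsilon_{t''}\|^2\le C\omega_\gamma(\tau)$ throughout the stated range. Finally $(1-t)\ddot Z_t=\dot\varepsilon_t$, so
$$\dot Z_{t''}-\dot Z_{t'}=\frac{\varepsilon_{t''}-\varepsilon_{t'}}{1-t''}-\int_{t'}^{t''}\frac{\varepsilon_\theta-\varepsilon_{t'}}{(1-\theta)^2}\,d\theta.$$
On this range $1-\theta$ is comparable to $1-t$, which proves the claim. ∎

### B.2 Proof of Proposition 4.1

Rescale $\mu$ so that $s=1$. This preserves $a$, $u$ and the value of $\omega_{5R}$ in the statement. Write
$$w=w_1,\quad g=g_1,\quad y=w+a,\quad G_r=\nabla f_{1-r}(y+\sqrt r\,\xi),$$
so that $u=g-G_r$. Put
$$\Omega=J(1-R)-J(1+4R)\le\omega_{5R},\qquad \Theta=\frac{(\|a\|+2R)^2}{2(1-R)}.$$

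The function $F_r(x)=\mathbb E_\xi f_{1-r}(x+\sqrt r\,\xi)$ satisfies
$$\nabla^2F_r\succeq-\frac{I_d}{1-R},\qquad \partial_rF_r(y)=-\tfrac12\mathbb E_\xi|G_r|^2,\qquad F_r(x')\le f_1(x)+\frac{|x'-x|^2}{2r}. \tag{6}$$
The first two statements follow from (1). For the third, start from $f_1(x)=\log\mathbb E\exp f_{1-r}(x+\sqrt r\,\xi)$ and apply the Gibbs variational inequality with the law $\mathcal N(x',rI_d)$.

Define
$$D(r)=\mathbb EF_r(y)/d+H(1)-\langle g,a\rangle+\tfrac12\int_0^rI(1-\theta)\,d\theta+\Theta.$$
In Steps 1 and 2, $r\in[\lambda,R]$ is fixed.

**Step 1: $D(r)\ge0$.** Run the reverse SDE $dW_\theta=Q_\theta\,d\theta+dB_\theta$ from $W_0=w$. Here $Q_\theta=\nabla f_{1-\theta}(W_\theta)$, and $B$ is a Brownian motion independent of $(w,y)$.

Then $W_\theta\sim p_{1-\theta}$, so $\|Q_\theta\|^2=I(1-\theta)\le4$. By Itô's formula and (1), $Q$ is a martingale with $Q_0=g$, and
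$$\mathbb Ef_{1-r}(W_r)/d=-H(1)+\tfrac12\int_0^rI(1-\theta)\,d\theta.$$
The vector $z=y+B_r-W_r=a-\int_0^rQ_\theta\,d\theta$ has $\|z\|\le\|a\|+2R$. The martingale property gives
$$\langle Q_r,z\rangle=\langle g,a\rangle-\int_0^rI(1-\theta)\,d\theta.$$
Now take expectations in
$$f_{1-r}(y+B_r)\ge f_{1-r}(W_r)+Q_r\cdot z-\frac{|z|^2}{2(1-R)}.$$
The result is $D(r)\ge0$.

**Step 2: comparison with a later point of the trajectory.** Let $\bar g$ and $\bar I$ be the averages over $[1,1+2(\lambda+r)]$. Take
$$x=w_{1+2(\lambda+r)}=w-(\lambda+r)\bar g,\qquad x'=w-\lambda g.$$
Expanding the square gives
$$\|x'-x\|^2=r(\lambda+r)\|\bar g\|^2-r\lambda\|g\|^2+\lambda(\lambda+r)\|\bar g-g\|^2.$$
We have $\|\bar g\|^2\le\bar I$ and $\bar I\ge I(1)-\Omega$. By (5), $\|\bar g-g\|^2\le\Omega$. By (4), $\mathbb Ef_1(x)/d\le-H(1)-(\lambda+r)\bar I$. The third part of (6), with $\lambda\le r\le R$, therefore yields
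$$\mathbb EF_r(x')/d\le-H(1)-(\lambda+\tfrac r2)I(1)+2R\Omega.$$
The definition of $D$, with $I(1-\theta)\le I(1)+\Omega$, yields
$$\mathbb EF_r(y)/d\ge D(r)-\Theta-H(1)+\langle g,a\rangle-\tfrac r2I(1)-\tfrac12R\Omega.$$
The first part of (6) gives $\langle G_r,y-x'\rangle\ge\mathbb E[F_r(y)-F_r(x')]/d-\Theta$. Since $y-x'=a+\lambda g$, these three inequalities combine to
$$\langle G_r-g,\;a+\lambda g\rangle\ge D(r)-2\Theta-\tfrac52R\Omega. \tag{7}$$

**Step 3: averaging over $r$.** By (6), $-D'(r)\ge\frac12(\|G_r\|^2-I(1)-\Omega)$. The density satisfies $\rho=\lambda\rho'$ and $\lambda\rho(\lambda)=\lambda^2$. Integrate by parts and use $D(R)\ge0$. Writing $G$ for $G_r$ with $r$ random, we get
$$\int_\lambda^R\rho D\,dr\ge-\lambda^2D(\lambda)+\frac\lambda2\big(\|G\|^2-\|g\|^2-\Omega\big).$$
The third part of (6), with $x=w$ and $x'=y$, bounds the boundary term:
$$D(\lambda)\le\frac{\|a\|^2}{2\lambda}+\|a\|+\lambda+\Theta\le\frac{2\Theta}\lambda.$$
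Average (7) and use $\|G\|^2-\|g\|^2-2\langle G-g,g\rangle=\|G-g\|^2$. This gives
$$\langle G-g,a\rangle\ge\frac\lambda2\|G-g\|^2-2(1+\lambda)\Theta-3R\Omega.$$
Since $(1+\lambda)/(1-R)\le1+3R$, the proposition follows. ∎

### B.3 Proof of Theorem 4.2

Let $K\ge4$ and assume $R\le1/10$. Until $K$ is chosen, the constants do not depend on it.

**Notation.** Put $\Delta_n=t_{n+1}-t_n=t_{n+1}(1-t_n)(1-e^{-h})$, and define
$$\alpha_n=\frac{x_n-Z_{t_n}}{t_n},\quad E_n=\|\alpha_n\|,\quad \bar v_n=\frac{Z_{t_{n+1}}-Z_{t_n}}{\Delta_n},\quad P_n=(1-t_n)\|V_n-\bar v_n\|.$$
With $t_{-1}=t_0$ and $\bar v_{-1}=\dot Z_{t_0}$, we have $P_{-1}\le\eta$.

Let $\bar\omega_n=\mathbb E\,\omega_{5R}(\tau(T_n))$. The density of $\tau(T_n)$ is at most $2/h$, and $2h\le R/2$. Proposition 3.1 therefore gives
$$h\sum_n\bar\omega_n\le CRM,\qquad (1-t_n)^2\|\dot Z_{t'}-\dot Z_{t''}\|^2\le C\bar\omega_n\quad\text{for }t',t''\in[t_{n-1},t_{n+1}]. \tag{8}$$

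**The query.** Define $a,u$ as in Proposition 4.1, with $Y=y_n$ and $t=T_n$. Condition on $T_n=t$, which is independent of $Z$ and of the earlier steps. From
$$ta=t_n\alpha_n+\int_{t_n}^t(V_{n-1}-\dot Z_\theta)\,d\theta$$
and (8), we obtain for every $t$
$$\|a-\alpha_n\|\le B_n:=h\big(E_n+P_{n-1}+C\sqrt{\bar\omega_n}\big).$$
Proposition 4.1 and $\omega_{5R}\ge10R$ give
$$\langle a,u-a\rangle\le-\tfrac\lambda2\|u\|^2+CR\big(\|a\|^2+\|a\|+\omega_{5R}(\tau(t))\big).$$
Replacing the first $a$ by $\alpha_n$ costs at most $\frac\lambda4(\|u\|^2+\|a\|^2)+2B_n^2/\lambda$. Using $\|a\|\le E_n+B_n$ and $RB_n\le R^2+B_n^2$, we get
$$\langle\alpha_n,u-a\rangle\le-\tfrac\lambda4\|u\|^2+\frac{CB_n^2}\lambda+CR\big(E_n^2+E_n+\omega_{5R}(\tau(t))\big). \tag{9}$$

**The update.** From now on the norms also average over $T_n$. By (2),
$$V_n-\dot Z_{T_n}=a+\frac{u-a+\zeta_n}{1-T_n},\qquad\|\zeta_n\|\le2\eta, \tag{10}$$
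where $\zeta_n$ is the model's error in $\tilde\varepsilon$. With (8), this implies
$$P_n^2\le C\big(\|u\|^2+E_n^2+B_n^2+\bar\omega_n+\eta^2\big). \tag{11}$$

Square the identity $t_{n+1}\alpha_{n+1}=t_n\alpha_n+\Delta_n(V_n-\bar v_n)$. In the cross term, $\bar v_n$ may be replaced by $\dot Z_{T_n}$, because $T_n$ is uniform and independent of $(\alpha_n,Z)$. Insert (10), and use $t_n^2+2t_n\Delta_n\le t_{n+1}^2$ and $\Delta_n/t_{n+1}\le(1-t_n)h$. This gives
$$E_{n+1}^2\le E_n^2+2hE_nB_n+2\langle\kappa\alpha_n,\,u-a+\zeta_n\rangle+h^2P_n^2,$$
where
$$\kappa=\frac{t_n\Delta_n}{t_{n+1}^2(1-T_n)}\in[h/2,\,2h].$$
Apply (9), and then use (11) to replace $\|u\|^2$ by $P_n^2$. Since $B_n^2\le Ch^2(E_n^2+P_{n-1}^2+\bar\omega_n)$ and $h\le\lambda=Kh\le R$,
$$E_{n+1}^2+(cK-1)h^2P_n^2\le E_n^2+C_1h^2P_{n-1}^2+ChR\big(E_n^2+E_n+\bar\omega_n+\eta^2\big)+8h\eta E_n.$$

**Summation.** Fix $K$ with $cK\ge C_1+2$, and let $E_*=\max_nE_n$. Summing and using (8), we get for every $n\le N$
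$$E_n^2+h^2\sum_{0\le j<n}P_j^2\le CRM\big(E_*^2+E_*+R+\eta^2\big)+8M\eta E_*.$$
We have $R\le Ch\log N$. The hypothesis on $N$ thus makes $RM$ smaller than any prescribed absolute constant, and in particular ensures $R\le1/10$. Absorbing the terms in $E_*$ gives $E_*\le CM(R+\eta)$, which is the first claim.

For $\eta=0$, the same inequality gives $h^2\sum_jP_j^2\le CR^2M^2$. The second claim follows from (8) and
$$(1-t_n)\|V_{n-1}-\dot Z_{t_n}\|\le P_{n-1}+C\sqrt{\bar\omega_n}.\qquad∎$$

### B.4 Proof of Theorem 5.1

We construct data that are sums of $k=4N$ hidden features. The latent gives each feature a different weight, while a query reveals essentially one partial sum. All limits are as $d\to\infty$, uniformly over algorithms.

**Construction.** Put $L=\lceil\sqrt d\,\rceil$ and $A_j=1-j/k$ for $0\le j\le k$. For $1\le j\le k$, put
$$b_j=3-\frac jk,\qquad \Gamma_j(s)=\frac12\log\frac{A_{j-1}+s}{A_j+s},\qquad n_j=\big\lceil e^{d\,\Gamma_j(b_j)}\big\rceil.$$
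Set $b_0=\infty$ and $b_{k+1}=0$.

Build a tree of depth $k$. A node at depth $j-1$ has $L$ groups of children, and group $l$ contains $n_j2^l$ children. Each non-root node has an independent $\mathcal N(0,I_d/k)$ label. A walk from the root repeatedly picks a uniform group and then a uniform child in that group. Given the labelled tree, $\mu$ is the law of the sum of the labels on this walk.

Since $\Gamma_j(b_j)\le1/(4k)$, there are at most $e^{d/4+o(d)}$ nodes. By a Gaussian tail bound, all partial sums in the tree have norm at most $3\sqrt d$ with probability $1-o(1)$. Call this event $\mathcal B$.

For the walk that generates the input, write $u_j$ for its nodes, $l_j$ for its groups and $a_j$ for its labels. Let $S_j=a_1+\dots+a_j$, and let $\pi_j=\prod_{i\le j}(Ln_i2^{l_i})^{-1}$ be the probability of $u_j$.

**Step 1: the score at typical points.** Let $x=S_k+\sqrt s\,X_1$. Let $p_s^j$ be its density given the tree and $u_j$. Let $q_s^j$ be the density of $\mathcal N(S_j,(A_j+s)I_d)$, and put $\varphi_j=q_s^j(x)$.

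Each $|x-S_j|^2/(A_j+s)$ is $\chi^2_d$. Hence, with exponential concentration,
$$\frac1d\log\frac{\pi_i\varphi_i}{\pi_{i-1}\varphi_{i-1}}\longrightarrow\Gamma_i(s)-\Gamma_i(b_i). \tag{12}$$
The limit is positive for $s<b_i$ and negative for $s>b_i$.

Condition on the walk, its labels and $X_1$. The leaves whose last common ancestor with $u_k$ is $u_i$ then contribute at most $\pi_i\varphi_i$ to $p_s(x)$ in expectation. This has two consequences.

First, let $s>b_{j+1}$. Jensen's inequality, as in the soft-covering argument of Hayashi (2006), and (12) give
$$\mathbb E\,\mathrm{KL}(p_s^j\|q_s^j)\le\mathbb E\log\Big(1+\sum_{i>j}\frac{\pi_i\varphi_i}{\pi_j\varphi_j}\Big)\to0. \tag{13}$$

Second, let $s<b_j$. By Markov's inequality, the following both hold with probability $1-O(1/d)$: the leaves not below $u_j$ contribute at most $d\sum_{i<j}\pi_i\varphi_i$ to $p_s(x)$, and $p_s^j(x)\ge\varphi_j/d$. By (12), the posterior probability of $u_j$ tends to one. On $\mathcal B$, Tweedie's formula then gives $|\nabla f_s(x)-\nabla\log p_s^j(x)|=o(\sqrt d)$ in probability.

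De Bruijn's identity states that
$$\partial_s\mathrm{KL}(p_s^j\|q_s^j)=-\tfrac12\int p_s^j\,\big|\nabla\log(p_s^j/q_s^j)\big|^2.$$
Combining it with the two consequences, we obtain
$$d^{-1/2}\Big|\nabla f_s(x)+\frac{x-S_j}{A_j+s}\Big|\to0 \tag{14}$$
in measure, jointly in the randomness and in $s$ on compact subsets of $(b_{j+1},b_j)$.

**Step 2: the latent.** Fix $0<\kappa<1/(2k)$. Put $\beta_j=b_j+\kappa$ for $j\le k$, and $\beta_{k+1}=s_0=(\delta/(1-\delta))^2\le1$. Define a continuous path with $\hat w_{s_0}=w_{s_0}$ by
$$\hat w_s=S_j+\sqrt{A_j+s}\;z_j\quad\text{for }s\in[\beta_{j+1},\beta_j],$$
$$z_k=X_1,\qquad z_{j-1}=\frac{a_j+\sqrt{A_j+\beta_j}\,z_j}{\sqrt{A_{j-1}+\beta_j}}. \tag{15}$$
Averaged over the tree, each $z_j$ is standard Gaussian.

We claim that, for each $s\in[\beta_{j+1},\beta_j]$, the triples $(\text{tree},u_j,\hat w_s)$ and $(\text{tree},u_j,S_k+\sqrt sX_1)$ are $o(1)$ apart in total variation. For $j=k$ they are equal.

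Suppose the claim holds for $j+1$. By (13), at time $\beta_{j+1}$ the conditional law of $\hat w$ given the tree and $u_j$ is close to $q^j_{\beta_{j+1}}$ on average. The subsequent affine motion depends only on $S_j$, and it carries $q^j_{\beta_{j+1}}$ to $q^j_s$. By (13) again, $q_s^j$ is close to $p^j_s$. This proves the claim by induction.

Consequently (14) holds at $\hat w_s$. The defect $e_s=\hat w_s'+\frac12\nabla f_s(\hat w_s)$ is therefore $o(\sqrt d)$ in measure outside the windows $[b_j,\beta_j]$.

On $\mathcal B\cap\{\max_j|z_j|\le2\sqrt d\}$, we also have $|e_s|\le C\sqrt d/s$ for all $s\ge s_0$. For $s\le3$, bound the two terms of $e_s$ separately. For $s\ge3$, use $2e_s=m/s-\hat w_s/(s(1+s))$, where $m$ is the posterior mean at $\hat w_s$.

The Hessian bound in (1) gives
$$\frac d{ds}\frac{|w_s-\hat w_s|}{\sqrt s}\le\frac{|e_s|}{\sqrt s}.$$
As $s\to\infty$, we have $w_s/\sqrt s\to Z_1$ and $\hat w_s/\sqrt s\to z_0$. Dominated convergence shows that, with probability $1-o(1)$,
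$$|Z_1-z_0|\le(Ck\kappa+o(1))\sqrt d. \tag{16}$$

Unrolling (15) gives $z_0=\sum_jc_ja_j+c_*X_1$, with
$$c_1=(1+\beta_1)^{-1/2}\ge\frac12,\qquad \frac{c_{j+1}^2}{c_j^2}=\frac{A_j+\beta_j}{A_j+\beta_{j+1}}\ge1+\frac1{4k}.$$
In particular,
$$c_{j+1}-c_j\ge\frac1{20k}. \tag{17}$$

**Step 3: what one query reveals.** Generate the same instance in another order. Draw independently:

- the child indices of the walk, which include the groups $l_j$;
- the labels $a_1,\dots,a_k$;
- labelled trees $\mathcal T_0,\dots,\mathcal T_{k-1}$, where $\mathcal T_j$ has the shape of the subtree below a node of depth $j$.

Attach to $u_j$ all branches of $\mathcal T_j$ except the one with the index chosen by the walk. That branch is discarded and replaced by $u_{j+1}$.

Let $\mu_j$ be the leaf distribution of the *whole* tree $\mathcal T_j$, shifted by $S_j$, and let $\mu_k$ be the point mass at $S_k$. Then $\sum_j\pi_j\mu_j$ equals $\mu$ plus the $k$ discarded branches. As before, all its atoms have norm at most $3\sqrt d$ with probability $1-o(1)$. Let $m_j(x,t)$ and $\Lambda_j(x,t)$ be the denoiser and the likelihood of a query under $\mu_j$.

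Let $\mathcal G$ be generated by the $a_j$, the $\mathcal T_j$, $X_1$, the answer noises and the algorithm's coins. The child indices are independent of $\mathcal G$. For any $\mathcal G$-measurable query, this gives two facts.

- The discarded branch has expected share at most $1/n_{j+1}$ of $\Lambda_j$. Indeed, the shares of all branches sum to one, and each index is chosen with probability at most $1/n_{j+1}$.
- For $j<j'$, the quantity $\log(\pi_{j'}\Lambda_{j'}/\pi_j\Lambda_j)$ equals $-l_{j'}\log2$ plus a term independent of $l_{j'}$. It therefore lies in $[-d^{1/4},d^{1/4}]$ with probability $O(d^{-1/4})$.

Let $j^*$ maximize $\pi_j\Lambda_j$. The two facts imply that, with probability $1-o(1)$,
$$|m(x,t)-m_{j^*}(x,t)|\le e^{-d^{1/5}}. \tag{18}$$

**Step 4: all queries.** For each fixed $\mathbf j\in\{0,\dots,k\}^N$, run the algorithm with $m_{\mathbf j_n}$ in place of $m$ in the $n$-th answer. Call the output $O_{\mathbf j}$. All queries in these runs are $\mathcal G$-measurable, and their number does not depend on $d$. Hence (18) holds for all of them with probability $1-o(1)$.

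The run that always answers with $m_{j^*}$ is one of these runs. Under (18), each of its noisy answers is within $e^{-d^{1/5}}/\nu=o(1)$ of the true noisy answer in total variation. Coupling the answers one at a time, given the instance, we may assume that $\hat Z$ is one of the $O_{\mathbf j}$ with probability $1-o(1)$.

Fix $\mathbf j$. The output $O_{\mathbf j}$ depends on $a_1,\dots,a_k$ only through $S_k$ and $S_{\mathbf j_1},\dots,S_{\mathbf j_N}$. At least $N$ of the $2N$ odd indices $j<k$ do not occur in $\mathbf j$.

For these $j$, the Gaussian differences $a_{j+1}-a_j$ are independent of one another, of the sums $a_j+a_{j+1}$, and of the remaining labels. Condition on everything in $\mathcal G$ except these differences. Then $O_{\mathbf j}$ is fixed. By (17), $z_0$ is an isotropic Gaussian whose variance per coordinate is at least
$$N\cdot\frac14\cdot\frac1{(20k)^2}\cdot\frac2k=\frac1{51200N^2}.$$
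Thus $|O_{\mathbf j}-z_0|\ge\sqrt d/(250N)$ with probability $1-o(1)$.

Take a union bound over $\mathbf j$, and choose $\kappa$ so that $Ck\kappa\le1/(1000N)$ in (16). Then $\mathcal B$ holds and $|\hat Z-Z_1|\ge\sqrt d/(500N)$ with probability $1-o(1)$. Some fixed tree in $\mathcal B$ therefore satisfies the theorem. ∎

### B.5 Proof of Proposition 5.2

This adapts the Nemirovski–Yudin example. Let $\mu$ have $k=2N$ independent standard Gaussian atoms $a_i$. Give them weights $\pi_i\propto2^{l_i}$, with $l_i$ independent and uniform on $\{1,\dots,\lceil\sqrt d\,\rceil\}$. Put $\bar a=\frac1k\sum_ia_i$. The estimates below hold with probability $1-o(1)$.

Use $\sigma=\sqrt s\ge1$ as time. The trajectory starts at $w=0$ and solves $(w/\sigma)'=-\nabla\psi_\sigma(w)/\sigma^2$, where
$$\psi_\sigma(x)=\sigma^2\log\sum_i\pi_i\exp\frac{a_i\cdot x-|a_i|^2/2}{\sigma^2}.$$
Compare it with $\hat w=(1-\sigma)\bar a$, which solves $(\hat w/\sigma)'=-\bar a/\sigma^2$.

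For bounded $\sigma$, the function $\psi_\sigma$ is within $o(d)$ of the maximum of the affine functions $a_i\cdot x-|a_i|^2/2$. At $\hat w$, all these functions agree up to $o(d)$. Hence
$$\psi_\sigma(x)\ge\psi_\sigma(\hat w)+\bar a\cdot(x-\hat w)-o(d)\quad\text{for all }x.$$
By convexity, $(\nabla\psi_\sigma(w)-\bar a)\cdot(w-\hat w)\ge-o(d)$. Differentiating $|w-\hat w|^2/\sigma^2$ now shows that $|w-\hat w|=o(\sqrt d)$ on bounded ranges of $\sigma$.

After time $\sigma$, each of $w/\sigma$ and $\hat w/\sigma$ moves by at most $3\sqrt d/\sigma$. Therefore $Z_1=-\bar a+o(\sqrt d)$.

Steps 3 and 4 of B.4 apply with the single atoms as components and nothing discarded. Each $O_{\mathbf j}$ depends on at most $N$ atoms. Given those atoms, $\bar a$ is an isotropic Gaussian with variance at least $N/k^2=1/(4N)$ per coordinate. The same union bound finishes the proof. ∎

## C Limitations

The upper and lower bounds differ by a factor $\log^3(N/\delta)$. The constants are not optimized and no experiments were run, so we make no claim about performance at eight steps.

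Model accuracy is required at the points the solver queries, which a small training loss alone does not ensure. The lower bounds for general algorithms use slightly noisy answers, and do not cover algorithms that exploit infinitely precise ones.

The guarantee concerns the latent. Denoising can amplify a small latent error, so a resolution-free bound on reconstruction does not follow. We also do not know whether FireFlow without dither attains order one; Theorem 5.1 shows only that it cannot do better.
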